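# Pendulum solutions without inhibition in a phase oscillator network on a circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pendulum solution of a phase oscillator network with Mexican-hat-type interaction is a nonuniform locked state with rotation number zero. We show that such states do not need inhibition. A suitable weak tail, added to a sufficiently narrow excitatory interaction, creates arbitrarily many of them, and the total interaction can be smooth, positive and strictly decreasing with distance. These solutions are local minima of the energy for sufficiently many identical oscillators. For infinitely many oscillators with a sufficiently narrow, symmetric, one-humped frequency distribution, they have no growing mode. Without inhibition, however, a stable pendulum must swing through more than $257^\circ$. The tail cannot simply be omitted. Gaussian and exponential interactions admit no pendulum in the infinite network, and a finite ring of identical oscillators coupled equally to $k$ neighbors on each side admits no stable one.

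PACS numbers: 05.45.Xt, 05.45.-a, 05.20.-y

---

Interacting rhythmic elements, such as neurons, heart cells and chemical oscillators, often lock to a common frequency. When they are spread over space, their locked phases can form a pattern. The phase description of Winfree [1] and Kuramoto [2] makes it possible to ask which patterns a given interaction can sustain.

Uezu, Kimoto and Okada [3] solved a network on a circle with the Mexican-hat-type interaction $J_0+J_1\cos\theta$ (see also [4]). Besides the uniform solution and the spinning, or twisted, solution, they found the *pendulum solution*, whose phase swings back and forth along the circle without rotating. It appears at $J_1=2J_0$, where distant oscillators inhibit each other. Related patterns in chains [5] and rings [6,7] are also produced by inhibition.

For excitatory rings the known picture is simpler. Wiley, Strogatz and Girvan [8] observed only twisted attractors when each oscillator is coupled to $k$ neighbors on each side, and the other equilibria found in [9] are unstable. The rotation number is known to determine the stable solution for $k=1$ [10], and among solutions whose coupled phases differ by less than $\pi/2$ [11]. In sufficiently dense networks only the uniform solution is stable [12]. Excitatory networks with other geometries support further patterns [13]. However, we know of no work that asks whether a stable pendulum can exist on a circle when the interaction is positive and decreases with distance.

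In this paper, we show that it can. A narrow interaction with a weak tail supports kinks, across which the phase changes by $\pm2\pi$. The tail makes kinks attract each other regardless of their signs, and around a circle these attractions can balance stably. We also prove a lower bound on the swing and exclude stable pendulums for three standard interactions without a tail.

We begin with the model. The oscillators are located at $x_i=i/N$ on the circle $\mathbb R/\mathbb Z$ and obey

$$\frac{d\phi_i}{dt}=\omega_i+\frac1N\sum_jJ(x_i-x_j)\sin(\phi_j-\phi_i),\tag{1}$$

where $J$ is even and of bounded variation. We call a stationary solution *stable* if it has no exponentially growing mode. We treat two cases.

In **case I**, $N$ is finite and all $\omega_i$ vanish. Then eq. (1) is a gradient system with energy

$$E_N=\frac1{2N^2}\sum_{i,j}J(x_i-x_j)[1-\cos(\phi_i-\phi_j)].$$

A solution is stable if and only if

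$$\sum_{i,j}J(x_i-x_j)\cos(\phi_i-\phi_j)(\xi_i-\xi_j)^2\ge0\quad\text{for all }\xi\in\mathbb R^N.\tag{2}$$

We choose real phases with $\phi_{i+1}-\phi_i\in(-\pi,\pi]$ and define the rotation number $q$ by $\phi_{i+N}=\phi_i+2\pi q$.

In **case II**, which is the setting of [3], $N$ is infinite and the frequencies have density $g(\omega)=g_1(\omega/\sigma)/\sigma$. Here $g_1$ is continuous, even, and nonincreasing for $\omega\ge0$. The local order parameter $z(x)$ and the field $H=Ae^{i\phi}$ satisfy the self-consistent equations (SCEs)

$$H=J*z,\qquad z=F(A)e^{i\phi},\qquad F(A)=\int_{-A}^Ag(\omega)\sqrt{1-\frac{\omega^2}{A^2}}\,d\omega.\tag{3}$$

We consider solutions with $A>0$ everywhere, so that $q$ is defined by $\phi(x+1)=\phi(x)+2\pi q$.

In both cases, a *pendulum* is a solution with $q=0$ and nonconstant $\phi$. Its *swing* is $\max\phi-\min\phi$.

Next we derive the counterpart of eq. (2) for case II. The response functions below are those known for global coupling [15,16]. Measure phases from $\phi(x)$. The mean phase factor $b$ of the oscillators with frequency $\omega$ at $x$ obeys [14]

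$$\dot b=i\omega b+\tfrac12(H-\bar Hb^2).$$

Its stationary value is $b=(v+i\omega)/A$, where $v=\sqrt{A^2-\omega^2}$ is the branch with positive real part for $\operatorname{Im}\omega>0$. For $\operatorname{Re}\lambda>0$, the radial and tangential responses of $z$ to a perturbing field proportional to $e^{\lambda t}$ are therefore

$$\chi_{1,2}(\lambda)=\frac12\int g\,\frac{1\mp b^2}{\lambda+v}\,d\omega
=\int_{-A}^A\frac{g\,P_{1,2}}{\lambda+v}\,d\omega+\int_A^\infty\frac{2\lambda\,g\,Q_{1,2}}{\lambda^2+\tilde\omega^2}\,d\omega.\tag{4}$$

Here $\tilde\omega=\sqrt{\omega^2-A^2}$, $(P_1,P_2)=(\omega^2,v^2)/A^2$, and $(Q_1,Q_2)=(\omega,\tilde\omega)(\omega-\tilde\omega)/A^2$.

Let $\mathsf J$ be convolution with $J$, written in radial and tangential components, and let $\chi=\operatorname{diag}(\chi_1,\chi_2)$. The operator $\mathsf J$ is compact and self-adjoint. A growing mode is a nonzero solution of $\zeta=\chi(\lambda)\mathsf J\zeta$ with $\operatorname{Re}\lambda>0$. We claim that there is none if and only if

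$$\int\Big[\frac{\zeta_1^2}{F'(A)}+\frac{A\,\zeta_2^2}{F(A)}\Big]dx\ \ge\ \langle\zeta,\mathsf J\zeta\rangle\quad\text{for all real }\zeta_1,\zeta_2\in L^2.\tag{5}$$

If $g$ is replaced by 1, closing the contour in the upper half-plane shows that eq. (4) equals $\pi/2$. Thus subtracting a constant from $g$ does not change $\operatorname{Im}\chi_{1,2}$. For $\operatorname{Im}\lambda>0$, the coefficient of $g$ on the right of eq. (4) has negative imaginary part for almost all $|\omega|<\omega_*=\sqrt{A^2+|\lambda|^2}$, and positive imaginary part beyond $\omega_*$. Subtracting $g(\omega_*)$ gives $\operatorname{Im}\chi_{1,2}<0$.

By the Cauchy–Riemann equations, $\chi_1$ and $\chi_2$ then decrease strictly on $\lambda>0$. They tend to 0 as $\lambda\to\infty$. They tend to $F'(A)$ and $F(A)/A$ as $\lambda\to0$, since the last integral in eq. (4) is $O(\lambda|\log\lambda|)$.

A growing mode satisfies $\langle\zeta,\chi^{-1}\zeta\rangle=\langle\zeta,\mathsf J\zeta\rangle$. The right side is real, so $\lambda$ is real, and then eq. (5) fails. Conversely, if eq. (5) fails, the largest eigenvalue of $\chi^{1/2}\mathsf J\chi^{1/2}$ exceeds 1 for small $\lambda>0$ and tends to 0 as $\lambda\to\infty$. It equals 1 in between, which proves the claim.

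We can now state the results. A *core* is a bounded, even probability density $C$ on $\mathbb R$ that is nonincreasing for $x\ge0$ and has variance 2. We put

$$C_\ell(x)=\ell^{-1}\sum_{n\in\mathbb Z}C\big((x+n)/\ell\big).$$

Take $m\ge3$ points $a_1,\dots,a_m$ that divide the circle into arcs shorter than $1/2$. For $s\in\{\pm1\}^m$, let $\Phi_s$ be a staircase function with values in $2\pi\mathbb Z$ that jumps by $2\pi s_j$ at $a_j$. For a phase with rotation number $\sum_js_j$, define

$$\mathcal D_s(\phi)=\min_{\alpha,\tau\in\mathbb R}\int_0^1|\phi(x+\tau)+\alpha-\Phi_s(x)|\,dx.$$

In case I we regard the phases as a step function of $x$.

**Theorem 1.** *Given such points and $\gamma>0$, there is a smooth, even, positive function $T$, nonincreasing on $[0,1/2]$, with the following property. For every core $C$ and all sufficiently small $\ell$, the interaction*

$$J=C_\ell+\ell^2T\tag{6}$$

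*has, for each of the $2^m$ sequences $s$, a stable solution with $q=\sum_js_j$ and $\mathcal D_s(\phi)<\gamma$. If $q=0$, its swing is within $\gamma$ of that of $\Phi_s$. This holds in case I for all sufficiently large $N$, where the solutions are local minima of $E_N$. It holds in case II for every $g_1$ and all sufficiently small $\sigma$.*

**Theorem 2.** *Let $J\ge0$, with $J(1/N)>0$ in case I and $J>0$ near the origin in case II. The swing of a stable pendulum is at least $\Delta_*=4.4934\ldots$, the first positive root of $\tan\Delta=\Delta$.*

**Theorem 3.** *In case II, let $J=C_\ell$ with a Gaussian or two-sided exponential core and any $\ell>0$. The phase of every solution is constant or strictly monotone. Hence there is no pendulum.*

**Theorem 4.** *In case I, let $J(x_i-x_j)$ be 1 for oscillators at most $k$ sites apart and 0 otherwise, where $1\le k<N/2$. Every stable solution with $|q|\le N/(4k+2)$ is twisted, that is, $\phi_i=2\pi qi/N+\mathrm{const}$. Hence there is no stable pendulum.*

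Let us explain what these results mean. For a Gaussian core, the interaction (6) is smooth, positive and strictly decreasing with distance. If $m$ is even, the arcs have different lengths and $\gamma$ is small, it has $\binom m{m/2}$ stable pendulums, no two of which are related by a translation and a phase shift. In case I they are Lyapunov stable, because $E_N$ is analytic [17].

Alternating signs give a swing as close to $2\pi$ as we wish. The infimum of the swings of stable excitatory pendulums thus lies between $257^\circ$ and $360^\circ$. The pendulum of [3] grows continuously from swing zero, and this is the feature that requires inhibition.

We prove Theorem 1 in two stages. We first construct the solutions for a core of zero width, using Modica's compactness argument [18] and Bogomol'nyi's completion of the square [19]. We then pass to eq. (6) in the manner of Kohn and Sternberg [20]. There are finitely many sequences $s$, so we fix one and write $\mathcal D=\mathcal D_s$.

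To choose the tail, move the $a_j$ slightly so that their pairwise distances are all different. Let $d_j<1/2$ be the lengths of the arcs. Take a smooth, even function $K$ of mean zero, nonincreasing on $[0,1/2]$, that is locally constant outside small neighborhoods of the $\pm d_j$ and satisfies

$$K'(d_j)=-1,\qquad K''(d_j)<0.$$

Put $V(y)=-\sum_{i,j}K(y_i-y_j)$. For $y$ near $a$, only neighboring points contribute to $V(y)-V(a)$. The linear terms cancel, because the arc lengths sum to 1. Hence

$$V(y)-V(a)\ge c_0\min_\tau\Big(2\pi\sum_j|y_j-a_j-\tau|\Big)^2\tag{7}$$

for some $c_0>0$. Below, $c$ denotes constants that depend only on the $a_j$ and $K$.

Fix a small $\delta<\gamma/4$. Suppose that $\Phi$ takes values in $2\pi\mathbb Z$, has variation at most $2\pi m$ per period, and satisfies $\mathcal D(\Phi)\le\delta$. After a translation and the addition of a constant, $\Phi$ equals $\Phi_s$ outside a set of measure at most $\delta/\pi$. It must then vary by $2\pi$ near each $a_j$, which exhausts its variation. So $\Phi$ has exactly $m$ jumps, of sizes $2\pi s_j$, at points $y_j$ near the $a_j$. Equation (7) gives

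$$V(y)\ge V(a)+c_0\mathcal D(\Phi)^2.\tag{8}$$

We take $T=\epsilon^{-2}(1+\beta K)$, with $\beta>0$ so small that $1+\beta K\ge1/2$. The energy for a core of zero width is

$$\mathcal E(\phi)=\frac\epsilon2\int\phi'^2dx+\frac1{2\epsilon}\iint[1+\beta K(x-y)]\,[1-\cos(\phi(x)-\phi(y))]\,dx\,dy.$$

By the direct method, it has a minimizer among the phases with rotation number $\sum_js_j$ and $\mathcal D\le\delta$. We show that *if $\beta$ is small and then $\epsilon$ is small, every minimizer has $\mathcal D<\delta$.*

Shift the phase so that $h=\int e^{i\phi}dx\ge0$, and put $f=e^{i\phi}-1$. Since $K$ has mean zero,

$$\mathcal E=S+\frac{(1-h)^2}{2\epsilon}-\frac\beta{2\epsilon}\langle f,K*f\rangle,\qquad S=\int\Big[\frac\epsilon2\phi'^2+\frac{2h}\epsilon\sin^2\frac\phi2\Big]dx.\tag{9}$$

For an arbitrary phase shift and an arbitrary real $h$, the right side exceeds $\mathcal E$ by $|h-\int e^{i\phi}|^2/2\epsilon$. Define

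$$e_\epsilon=\min_{1/2\le h\le1}\Big[8m\sqrt h+\frac{(1-h)^2}{2\epsilon}\Big]\le8m.$$

The minimizing $h$ tends to 1 as $\epsilon\to0$. With this $h$, join the kinks $4s_j\arctan\exp[\sqrt h(x-a_j)/\epsilon]$, making exponentially small corrections between them. Each kink contributes $8\sqrt h$ to $S$, up to an exponentially small error. Moreover, $\mathcal D\to0$ and $f/\epsilon\to-4\sum_j\delta_{a_j}$ as measures, where $\delta_a$ is the unit mass at $a$. The last limit does not depend on the signs. Thus every minimizer satisfies

$$\mathcal E\le e_\epsilon+\epsilon\,[8\beta V(a)+o(1)].\tag{10}$$

For the lower bound, fix $\beta$ and take a sequence of minimizers with $\epsilon\to0$, normalized as in eq. (9). Since $1+\beta K\ge1/2$, we have $\|f\|_2^2=2(1-h)\le c\epsilon$. Hence $S\le8m+c\beta+o(1)$.

Put $\Gamma(\phi)=\int_0^\phi2|\sin(t/2)|\,dt$, so that $\Gamma(2\pi)=8$. The integrand of $S$ is at least $\sqrt h\,|\Gamma(\phi)'|$. By Helly's theorem, after multiples of $2\pi$ are subtracted, a subsequence converges boundedly and almost everywhere to a function $\Phi$ with values in $2\pi\mathbb Z$. If $c\beta<8$, its variation is at most $2\pi m$. Therefore $\Phi$ has $m$ jumps $y_j$, and eq. (8) applies.

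These jumps use $8m-o(1)$ of the variation of $\Gamma(\phi)$. If $q=0$, an excursion of size $t$ beyond the range of $\Phi$ would use a further $2\Gamma(t)$. So the swing of $\phi$ differs from that of $\Phi_s$ by at most $c\sqrt\beta+o(1)$.

Let $U$ be a union of small intervals around the $y_j$, and let $S(U)$ be the part of $S$ coming from $U$. Then $S(U)\ge8m-o(1)$. By the Cauchy–Schwarz inequality, the term containing $K$ in eq. (9) has modulus at most

$$c\beta\|f\|_1^2/\epsilon\le c\beta\,[\,|U|+S(U^c)\,].$$

For small $\beta$, eq. (10) now gives $\limsup S(U^c)\le c|U|$. Since $U$ can be arbitrarily small, the contribution to $S$ of each closed interval between the jumps tends to zero. On such an interval, $\phi\to\Phi$ uniformly and $\int\sin^2(\phi/2)\,dx=o(\epsilon)$. We can therefore choose points $p_j$ between $y_j$ and $y_{j+1}$, away from both, with

$$|\phi(p_j)-\Phi(p_j)|^2=o(\epsilon).$$

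On $[p_{j-1},p_j]$, put

$$\varsigma=\cos\frac{\Phi(p_{j-1})}2=\pm1,\qquad r=\varsigma\phi'-\frac{2\sqrt h}\epsilon\sin\frac\phi2.$$

The integral of $2\varsigma\phi'\sin(\phi/2)$ over this interval is $8+o(\epsilon)$. Expanding $r^2$, and using $f=2i\sin(\phi/2)e^{i\phi/2}$, we obtain

$$S=8m\sqrt h+\frac\epsilon2\|r\|_2^2+o(\epsilon),\qquad\frac{\sqrt h}\epsilon f=2\varsigma\,(e^{i\phi/2})'-ire^{i\phi/2}.\tag{11}$$

The function $\varsigma e^{i\phi/2}$ tends to $1$ before $y_j$ and to $-1$ after it, both in $L^1$ and at the endpoints. Integration by parts on each interval shows that

$$2\varsigma(e^{i\phi/2})'\to-4\sum_j\delta_{y_j}$$

in the norm dual to $C^1$. The form $\langle\cdot,K*\cdot\rangle$ is bounded in that norm. Hence eqs. (8), (9) and (11) give

$$\begin{aligned}\frac{\mathcal E-e_\epsilon}\epsilon&\ge8\beta V(y)+\frac12\|r\|_2^2-c\beta\big(\|r\|_2+\|r\|_2^2\big)+o(1)\\&\ge8\beta V(a)+8c_0\beta\,\mathcal D(\Phi)^2-c\beta^2+o(1).\end{aligned}$$

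Comparison with eq. (10) yields $\mathcal D(\Phi)^2\le c\beta$. This is less than $\delta^2$ for small $\beta$, as required. We now fix $\beta$ and $\epsilon$, and hence $T$, taking them small enough that the error in the swing is less than $\gamma/2$.

We turn to a core of positive width. Let $X$ be the set of complex functions on the circle with $|z|\le1$. In the weak topology of $L^2$, it is compact and metrizable. We regard $\mathcal E$ as a function of $z=e^{i\phi}$ and set it equal to $+\infty$ on the rest of $X$. Let $M$ be the set of minimizers just constructed, and let $\mu$ be their energy.

On the compact set $\{\mathcal E\le\mu\}$, weak convergence implies uniform convergence. Since the minimizers have $\mathcal D<\delta$, the set $M$ is both closed and open in $\{\mathcal E\le\mu\}$. So there is an open set $O\supset M$ in $X$ with

$$\bar O\cap\{\mathcal E\le\mu\}=M.\tag{12}$$

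For the interaction (6), define a continuous function on $X$ by

$$\begin{aligned}\mathcal E_\ell(z)&=\frac\epsilon{2\ell^2}\iint J(x-y)\,[1-\operatorname{Re}\bar z(x)z(y)]\,dx\,dy\\&=\frac\epsilon{2\ell^2}\Big[1-\|z\|_2^2+\sum_n\big(1-\hat C(2\pi n\ell)\big)|\hat z_n|^2\Big]+\frac\epsilon2\iint T(x-y)\,[1-\operatorname{Re}\bar z(x)z(y)]\,dx\,dy.\end{aligned}$$

This is a nonlocal approximation of the kind studied in [21]. The Fourier transform of a core satisfies

$$0\le1-\hat C(t)\le t^2,\qquad\lim_{t\to0}\frac{1-\hat C(t)}{t^2}=1,\qquad t^2\hat C(t)^2\le\mathrm{const}\,[1-\hat C(t)].$$

The last inequality holds because $t\hat C(t)$ is bounded and $1-\hat C(t)$ is at least a positive multiple of $\min(t^2,1)$. The first gives $\mathcal E_\ell\le\mu$ on $M$.

Suppose that $\ell\to0$, $z_\ell\in\bar O$, $\mathcal E_\ell(z_\ell)\le\mu+\ell$, and $z_\ell\to z$ weakly. Then $C_\ell*z_\ell$ is bounded in $H^1$, so it converges uniformly to $z$, and so does $J*z_\ell$. Also $\|z_\ell-C_\ell*z_\ell\|_2\to0$ and $\|z_\ell\|_2\to1$, which gives $|z|=1$. Fatou's lemma yields $\mathcal E(z)\le\mu$, and eq. (12) yields $z\in M$. By compactness, we have the following property for all small $\ell$.

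(∗) *If $z\in\bar O$ and $\mathcal E_\ell(z)\le\mu+\ell$, then $z\in O$, and $J*z$ is uniformly close to a member of $M$, with an error that tends to zero with $\ell$.*

We fix $\ell$ so small that such a field $J*z$ has no zero and its phase has the rotation number, shape and swing stated in Theorem 1.

In case I, identify a configuration with the step function $z=e^{i\phi}$. Since $J$ has bounded variation, $\epsilon\ell^{-2}E_N=\mathcal E_\ell(z)+O(1/N)$ uniformly. Minimize $E_N$ over the configurations in $\bar O$. Comparison with the sampled values of a member of $M$ shows that, for large $N$, a minimizer satisfies the hypothesis of (∗). It thus lies in $O$ and is a local minimum of $E_N$. At a local minimum, $e^{i\phi_i}$ points along

$$\frac1N\sum_jJ(x_i-x_j)e^{i\phi_j}=(J*z)(x_i)+O(1/N).$$

The Lipschitz constant of $J*z$ is bounded independently of $N$, so the phases have the required properties.

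In case II, put $W(\rho)=\int_0^\rho F^{-1}(t)\,dt$ for $0\le\rho\le1$. This function is increasing, convex, finite for $\rho<1$, and proportional to $\sigma$. The functional

$$\mathcal F(z)=\mathcal E_\ell(z)+\epsilon\ell^{-2}\int W(|z|)\,dx$$

is lower semicontinuous and has a minimizer $z$ on $\bar O$. Compare it with $tu$, where $u\in M$ and $t<1$ is fixed close to 1. For small $\sigma$, the hypothesis of (∗) follows, so $z\in O$.

Put $H=J*z$. Varying $z$ along segments in $X$ and using convexity, we see that $z$ minimizes $\int[W(|\tilde z|)-\operatorname{Re}\bar H\tilde z]\,dx$ over $\tilde z\in X$. Pointwise minimization gives the SCEs (3). In particular, $z$ is continuous and $0<|z|<1$. The second variation of $\mathcal F$ at $z$ is nonnegative, and this is eq. (5). Theorem 1 is proved. ∎

Next we prove Theorem 2. Since $q=0$, the phase is periodic and can itself be used as a perturbation. In case II, put $\Delta=\phi(y)-\phi(x)$ and $B=J(x-y)|z(x)||z(y)|$. Multiply the identity $\operatorname{Im}\bar zH=0$ by $\phi$ and integrate. Then take $\zeta_1=0$ and $\zeta_2=|z|\phi$ in eq. (5). We obtain

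$$\iint B\,\Delta\sin\Delta=0,\qquad\iint B\,\Delta^2\cos\Delta\ge0.\tag{13}$$

In case I the same relations hold with sums, by eqs. (1) and (2). However, $\Delta\sin\Delta>\Delta^2\cos\Delta$ for $0<|\Delta|<\Delta_*$. If the swing is less than $\Delta_*$, coupled oscillators must therefore have equal phases, and $\phi$ is constant. ∎

For Theorem 3, write the SCEs as $H=J*(wH)$ with $w=F(A)/A>0$. For the exponential core, $H-\ell^2H''=wH$. Hence $\operatorname{Im}\bar HH'=A^2\phi'$ is constant, and the assertion follows.

For the Gaussian core we use the theorem of Sturm and Pólya on heat flow on a ring [22]. It states that, for a continuous real function $u\not\equiv0$, the number of zeros of $C_\ell*u$, counted with multiplicity, is at most the number of sign changes of $u$. If $\phi$ is nonconstant, then $u=\operatorname{Im}(e^{-i\alpha}H)$ is a nonzero analytic function for every $\alpha$, and $u=J*(wu)$. Since $wu$ and $u$ have the same sign changes, all zeros of $u$ are simple. If $\phi'(x)=0$ at some point, the choice $\alpha=\phi(x)$ would give a multiple zero. Thus $\phi'$ never vanishes. ∎

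Finally we prove Theorem 4. We first show that every stable solution satisfies

$$|\phi_i-\phi_j|\le3.6\qquad\text{for }|i-j|\le k.\tag{14}$$

Write $H_i=\sum_{|j-i|\le k}e^{i\phi_j}=A_ie^{i\phi_i}$, where $A_i$ is real. If $\xi$ is supported on a block of at most $k+1$ consecutive sites, eq. (2) reads

$$\sum A_i\xi_i^2\ge\Big|\sum\xi_ie^{i\phi_i}\Big|^2.$$

In particular, $A_i\ge1$. Put $w_i=2/A_i$ and take $\xi_i=w_i\sin(\phi_i-\alpha)$ on the block, a weighted version of the test vectors in [23]. For every $\alpha$, this gives

$$\sum w_i\sin^2(\phi_i-\alpha)\le2,\qquad\text{and hence}\qquad\sum w_i\le4.\tag{15}$$

Let $\delta_i=|\phi_i-\phi_{i-1}|\le\pi$. Since $|H_i-H_{i-1}|\le2$, plane geometry gives

$$w_{i-1}+w_i\ge4\sin\frac{\delta_i}2,\qquad\min(w_{i-1},w_i)\ge\sin\min\Big(\delta_i,\frac\pi2\Big).\tag{16}$$

Suppose that eq. (14) fails, and take a shortest block on which it does. By symmetry, its phases run from $-D/2$ to $D/2$, with $D>3.6$. By minimality, they stay between these values and $D\le3.6+d$, where $d$ is the largest step.

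Assign both of its endpoints to a largest step. Assign to every other step the endpoint farther from that one. Equations (15) and (16) then give

$$D\le d+\frac{4d\,[1-\sin(d/2)]}{\sin\min(d,\pi/2)}.\tag{17}$$

If $d=\pi-t\ge\pi/2$, the right side is at most

$$(\pi-t)(1+t^2/2)\le\pi+t(\pi^2/8-1)<3.6.$$

If $0.6\le d\le\pi/2$, the bound $\sin t\ge t-t^3/6$ shows that it is at most $3.6$ provided that

$$0.4-d+0.6d^2-d^3/12\le0.$$

This polynomial is convex on the interval and negative at both ends. We conclude that $d<0.6$ and $D<4.2$.

Put $\rho(\phi)=2\sin^2\phi$ and $\tau(\phi)=\phi|\phi|/3$. Then $|\tau|\le\rho$ for $|\phi|\le2.1$. At site $i$, assign $w_i(\rho+\tau)/2$ to the incoming step and $w_i(\rho-\tau)/2$ to the outgoing step. By eq. (16), a step from phase $\varphi$ to phase $\varphi'$, of size $\delta$, receives at least

$$R=\tfrac12\sin\delta\,[\rho(\varphi)+\rho(\varphi')+\tau(\varphi')-\tau(\varphi)]\ge0.$$

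We claim that $R\ge\int_\varphi^{\varphi'}\rho$. This is clear if $\varphi'\le\varphi$. Otherwise, let $\nu$ be the midpoint of the step. For $\delta\le0.6$ we have

$$\tau(\varphi')-\tau(\varphi)\ge\tfrac23|\nu|\delta,\qquad\delta-\sin\delta\le\tfrac12\sin\delta\,(1-\cos\delta),\qquad1-\cos\delta\le0.3\,\delta.$$

It follows that

$$R-\int_\varphi^{\varphi'}\rho\ \ge\ \sin\delta\,(1-\cos\delta)\Big[\cos2\nu+\frac{10}9|\nu|-\frac12\Big].$$

The bracket is smallest at $2|\nu|=\pi-\arcsin(5/9)$, where it exceeds $0.08$. This proves the claim. Summing over the steps and using eq. (15), we get $4\ge D-\sin D>4.04$. The contradiction proves eq. (14).

For $q=0$, eqs. (13) and (14) already complete the proof. For the other rotation numbers we need the inequality

$$\frac32\,\frac{\sin\Delta-\sin a}{\Delta-a}-\cos\Delta\ge\frac38-\frac{a^2}4\qquad\Big(0\le a\le\frac\pi2,\ \ |\Delta|\le3.6\Big).\tag{18}$$

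Replacing $\Delta>0$ by $-\Delta$ increases the quotient by $2(\Delta\sin a-a\sin\Delta)/(\Delta^2-a^2)\ge0$. So we may assume $\Delta\ge0$. We must show that

$$\Psi(\Delta)=\tfrac32(\sin\Delta-\sin a)-(\Delta-a)\big(\cos\Delta+\tfrac38-\tfrac14a^2\big)$$

is nonpositive for $\Delta\le a$ and nonnegative for $\Delta\ge a$.

For $\Delta\le\pi/2$, the classical inequality $\Delta\ge3\sin\Delta/(2+\cos\Delta)$ gives $\Delta\sin\Delta-\sin^2\Delta\ge\frac12(1-\cos\Delta)^2$. Minimizing $\Psi'$ over $a$, we obtain

$$\Psi'\ge\tfrac12\cos\Delta-\tfrac38+\Delta\sin\Delta-\sin^2\Delta\ge\tfrac12\big(\cos\Delta-\tfrac12\big)^2\ge0.$$

Since $\Psi(a)=0$, this settles the range $\Delta\le\pi/2$.

The function $\Psi''=\frac12\sin\Delta+(\Delta-a)\cos\Delta$ decreases on $[\pi/2,\pi]$ and is negative on $[\pi,3.6]$. Hence the minimum of $\Psi$ on $[\pi/2,3.6]$ is attained at an endpoint. Writing $a=1.2+t$ and bounding $\sin a$ by its tangent at $1.2$, we find

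$$\Psi(3.6)\ge(3.6-a)\big(0.52+\tfrac14a^2\big)-\tfrac32\sin a-0.664\ge0.049-0.02|t|-\tfrac14t^3.$$

This is positive for $-1.2\le t\le0.371$, which proves eq. (18).

By symmetry we may take $q\ge0$. Put $p=2\pi q/N$ and $L=k+\frac12$, so that $pL\le\pi/2$. The sequence $\psi_i=\phi_i-pi$ is periodic. For $1\le t\le k$, put $\Delta_{it}=\phi_{i+t}-\phi_i$ and $\eta_{it}=\psi_{i+t}-\psi_i$. Stationarity, the identity $\sum_i\eta_{it}=0$, and eq. (2) give

$$\sum_{i,t}\eta_{it}(\sin\Delta_{it}-\sin pt)=0,\qquad\sum_{i,t}\eta_{it}^2\cos\Delta_{it}\ge0.$$

Apply eq. (18) with $a=pt$, and use $\pi^2/4<5/2$. We obtain

$$\sum_{i,t}c_t\eta_{it}^2\le0,\qquad c_t=\frac35-\frac{t^2}{L^2}.$$

By Fourier expansion, this forces $\psi$ to be constant if

$$\Lambda(\kappa)=\sum_{t=1}^kc_t(1-\cos\kappa t)>0\qquad(0<\kappa\le\pi).\tag{19}$$

Suppose first that $\kappa k\le2\pi$. Then $(1-\cos\kappa t)/t^2$ is nonnegative and nonincreasing in $t$. The partial sums of $t^2c_t$ are positive, because

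$$\frac{\sum_{t=1}^nt^4}{\sum_{t=1}^nt^2}=\frac{3n^2+3n-1}5<\frac35L^2\qquad(n\le k).$$

Summation by parts gives eq. (19).

Suppose next that $\kappa k>2\pi$. Then $k\ge3$ and $\sin(\kappa/2)\ge\sin(\pi/k)\ge3/L$. Concavity gives $\sum_{|t|\le k}c_t\ge8L/15$. Summation by parts with the Dirichlet kernel gives

$$\Big|\sum_{|t|\le k}c_t\cos\kappa t\Big|\le\frac{3/5-c_k+|c_k|}{\sin(\kappa/2)}\le\frac{7L}{15}.$$

Thus $2\Lambda\ge L/15$, and Theorem 4 is proved. ∎

In summary, stable pendulum solutions exist on a circle without any inhibition, even when the interaction decreases strictly with distance. For many identical oscillators, or a narrow frequency distribution, one such interaction sustains all $2^m$ arrangements of $m$ kinks and antikinks. The rotation number is then far from determining the stable solution. Inhibition is necessary for a swing smaller than $\Delta_*$. Without the tail, the Gaussian and exponential interactions have no pendulum in case II. On the ring of [8], the rotation number determines the stable solution for every $N$ and $k$ whenever $|q|\le N/(4k+2)$.

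Several questions remain. Our construction does not give explicit thresholds for $\ell$, $N$ and $\sigma$, and in case II it excludes growing modes but does not establish nonlinear stability. We have not determined the smallest swing within $[\Delta_*,2\pi]$, nor whether Theorem 4 holds for all rotation numbers.

---

[1] A. T. Winfree, J. Theor. Biol. **16**, 15 (1967).

[2] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[3] T. Uezu, T. Kimoto, and M. Okada, arXiv:1203.1767.

[4] T. Uezu *et al.*, arXiv:1412.7850.

[5] G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. **54**, 478 (1994).

[6] S. Heitmann and G. B. Ermentrout, Biol. Cybern. **109**, 333 (2015).

[7] T. Girnyk, M. Hasler, and Y. Maistrenko, Chaos **22**, 013114 (2012).

[8] D. A. Wiley, S. H. Strogatz, and M. Girvan, Chaos **16**, 015103 (2006).

[9] E. A. Canale and P. Monzón, Chaos **25**, 023106 (2015).

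[10] R. Delabays, T. Coletta, and P. Jacquod, J. Math. Phys. **57**, 032701 (2016).

[11] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, SIAM Rev. **64**, 59 (2022).

[12] M. Kassabov, S. H. Strogatz, and A. Townsend, arXiv:2105.11406; see also *The critical connectivity of Kuramoto networks is 0.6929077…*, arXiv:2612.25900.

[13] L. DeVille and B. Ermentrout, Chaos **26**, 094820 (2016).

[14] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[15] R. Mirollo and S. H. Strogatz, J. Nonlinear Sci. **17**, 309 (2007).

[16] H. Dietert, B. Fernandez, and D. Gérard-Varet, arXiv:1606.04470.

[17] P.-A. Absil and K. Kurdyka, Syst. Control Lett. **55**, 573 (2006).

[18] L. Modica, Arch. Ration. Mech. Anal. **98**, 123 (1987).

[19] E. B. Bogomol'nyi, Sov. J. Nucl. Phys. **24**, 449 (1976).

[20] R. V. Kohn and P. Sternberg, Proc. R. Soc. Edinburgh A **111**, 69 (1989).

[21] J. Bourgain, H. Brezis, and P. Mironescu, in *Optimal Control and Partial Differential Equations* (IOS Press, 2001), p. 439.

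[22] G. Pólya, Z. Angew. Math. Mech. **13**, 125 (1933); see also S. Angenent, J. Reine Angew. Math. **390**, 79 (1988).

[23] S. Ling, R. Xu, and A. S. Bandeira, SIAM J. Optim. **29**, 1879 (2019).
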